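\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\Rev}{\mathsf{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ve}{\varepsilon}

\title{Threshold Mechanisms under Privacy-Preserving Noise:\\
Finite Economies and Many Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
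\maketitle

\begin{abstract}
We study the public-good problem of Pourbabaee and Echenique, in which a planner minimizes the noise sensitivity of a provision rule subject to a revenue target. Their main theorem says that threshold rules are optimal up to an error that vanishes as the number $n$ of agents grows. In their binary model we prove, for every $n$ and every noise level, that a threshold set at or above the revenue-maximizing one is exactly optimal among all rules for the revenue it raises. Linear interpolation gives the optimal value at all other positive feasible targets. It is exact if lotteries are allowed, and otherwise accurate to $O(1/n)$ at a fixed noise level. We also treat finitely many types, with lowest valuation zero, a regularity condition, and reversible, positive definite noise of full support. There, for interior targets, scoring rules are asymptotically optimal if and only if the virtual value is an eigenvector of the noise.
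\end{abstract}

\tableofcontents

\section{Introduction}

A planner who asks people how much they value a public good can protect their privacy by having each answer randomized before it is read. The protection has a price, since the decision reached from the randomized answers may differ from the one that the true answers call for. The probability of such a reversal is the \emph{noise sensitivity} of the decision rule. A rule that ignores the answers is never reversed, but it gives those with high values no reason to pay more. Robustness and revenue therefore compete.

\citet{PE} formalize this tradeoff with $n$ agents, two equally likely types, and reports that are flipped independently. Their main theorem states that two rules, each of which provides the good when the count of high reports passes a threshold, come within $o(1)$ of the least noise sensitivity compatible with a revenue target. No rate is given. The authors regard the finite problem as intractable, and they leave richer type spaces for future work. We address both.

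Our first theorem concerns an economy of any size and any noise level. Each threshold at or above the revenue-maximizing one is exactly optimal, among all Boolean rules, for the revenue it raises. It is the only optimum, apart from its mirror image in a symmetric special case. Joining these rules by line segments gives the frontier for all positive feasible targets when the planner can run a lottery over rules. Without lotteries, and at a fixed noise level, the optimal value lies within $O(1/n)$ of that frontier.

Our second theorem shows that the order $1/n$ cannot be improved, and identifies the $o(1)$ in the earlier result. When the target falls between two thresholds, rounding to the feasible one costs an explicit amount of order $n^{-1/2}$. No anonymous rule avoids a loss of this order. This matters because the proof in \citet{PE} restricts attention to anonymous rules, on the ground that a symmetric program has a symmetric solution. That premise fails already with three agents. Our results show that their asymptotic conclusion is nevertheless correct.

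Our third theorem allows any finite number of types. We assume that the lowest valuation is zero, that the noise is reversible and positive definite with full support, and that a regularity condition holds. The analogue of a threshold rule is now a \emph{scoring rule}, which assigns points to each report and compares the total with a cutoff. For interior targets, scoring rules are asymptotically optimal precisely when the virtual value is an eigenvector of the noise. This is always so with two types, and also when noise consists of occasionally replacing a report with a fresh draw from the prior. It can fail when noise favors neighboring valuations.

\paragraph{Related Literature.}
The noise in the model is the randomized response of \citet{Warner}, a basic instance of differential privacy \citep{DMNS}. Revenue is computed as in \citet{Myerson}. The difficulty of raising revenue for a public good in a large economy goes back to \citet{MP}. \citet{XX} analyze thresholds on total virtual value by normal approximation, in a model without noise.

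Noise sensitivity was introduced by \citet{BKS}. The argument of \citet{PE} uses the ``majority is stablest'' theorem of \citet{MOO}, which rests on the inequality of \citet{Borell}. That theorem fixes the mean of a function, needs small influences, and carries an error term. \citet{EMR} reduced the error to a small power of the largest influence. In Gaussian space, \citet{Eldan} and \citet{Heilman} use the barycenter of a set, which is the analogue of revenue, to quantify Borell's inequality at fixed volume. We use none of these results. Working directly with the revenue constraint removes the need for an influence condition and, in the binary model, gives a lower bound with no error term.

Our tools have precedents. The reflection in Proposition~\ref{prop:main} is a two-point rearrangement in the manner of \citet{BT}. Bounding a cut from below with a bounded antisymmetric function of two points is weak duality between flows and cuts. \citet{Cabre} and \citet{Pagliari} developed it for nonlocal perimeters under the name of calibration. Lemma~\ref{lem:level} uses a standard coupling bound on eigenvalues \citep[Theorem~13.1]{LP}.

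\section{Model}

\subsection{Mechanisms and Noisy Reports}

The binary model is that of \citet{PE}.\footnote{Equation and remark numbers in that paper refer to its arXiv version of May 2024.} The type profile $x$ is uniform on $\{-1,+1\}^n$. Agent $i$ values the good at $(b+x_i)/2$, where $b\in[0,1]$, and has utility that is quasilinear in money. Every report is flipped independently with probability $\delta\in(0,1/2)$. We write $y$ for the profile that reaches the planner when reports are truthful, and put
\[
\rho=1-2\delta,\qquad X=\sum_{i=1}^n x_i,\qquad Y=\sum_{i=1}^n y_i .
\]
The values $-n,-n+2,\dots,n$ of $X$ are called \emph{levels}, and $p_v=\PP(X=v)$.

A \emph{social choice function} (SCF), or rule, is a map $f$ from received profiles to $\{0,1\}$. It is \emph{anonymous} if it is invariant under permutations of the agents. It is \emph{implementable} if there are transfers, depending on $y$, under which truth-telling is a Bayes-Nash equilibrium and every type has nonnegative interim utility. Coordinatewise nondecreasing SCFs are implementable, by Proposition~\ref{prop:rev} below.

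\subsection{Noise Sensitivity and Revenue}

The planner's two criteria are
\begin{equation}\label{eq:criteria}
\NS[f]=\PP\big(f(x)\ne f(y)\big),\qquad
\Rev[f]=\rho\,\E\big[f(x)(X-\kappa)\big].
\end{equation}
We treat $\kappa\in[0,n)$ as a free parameter. If $\kappa\ge n$, no rule has positive revenue.

\begin{remark}\label{rem:kappa}
The revenue formula (4.4) of \citet{PE} is \eqref{eq:criteria} with $\kappa=(1-b)/(2\rho)$. Summing the individual payments in their proof gives $\kappa=n(1-b)/(2\rho)$ instead, as does Proposition~\ref{prop:rev}. The two agree when $b=1$. Theorem~\ref{thm:finite} covers both values. Theorem~\ref{thm:large} holds $\kappa$ fixed as $n$ grows, as in the program that they state.
\end{remark}

\subsection{Many Types}\label{sec:many}

In the general model, types are drawn independently from a prior $\pi$ with full support on $\{1,\dots,d\}$, where $d\ge2$. The valuations are $\vartheta_1<\dots<\vartheta_d$. A report $j$ is received as $k$ with probability $K_{jk}>0$, independently across agents. We assume that $K$ is reversible, meaning $\pi_jK_{jk}=\pi_kK_{kj}$, and that its eigenvalues are positive. The last condition generalizes $\delta<1/2$. The \emph{virtual value} is the vector
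\[
\psi(j)=\vartheta_j-(\vartheta_{j+1}-\vartheta_j)\,
\frac{\pi_{j+1}+\dots+\pi_d}{\pi_j}\quad(j<d),\qquad \psi(d)=\vartheta_d .
\]
In this model $\Rev[f]$ denotes the largest expected revenue with which $f$ can be implemented.

\section{Main Results}

All three results concern the program
\begin{equation}\label{eq:program}
\V_n(R)=\min\big\{\NS[f]:\ f\text{ is an implementable SCF and }\Rev[f]\ge R\big\}.
\end{equation}
A rule that meets the constraints is \emph{feasible}.

\subsection{Finite Economies}

\begin{definition}
For a level $\tau>\kappa$, the \emph{upper} and \emph{lower threshold rules} are
\[
\bar\ell_\tau(x)=\one\{X\ge\tau\},\qquad
\underline\ell_\tau(x)=\one\{X>-\tau\}=1-\bar\ell_\tau(-x).
\]
Let $R_\tau=\Rev[\bar\ell_\tau]$ and $N_\tau=\NS[\bar\ell_\tau]$. We also set $\bar\ell_{n+2}=0$ and $R_{n+2}=N_{n+2}=0$.
\end{definition}

The lowest level above $\kappa$ gives the maximal revenue $R_{\max}=\rho\,\E(X-\kappa)_+$. Each target $R\in(0,R_{\max}]$ determines a unique level $\tau>\kappa$ and weight $\theta\in(0,1]$ with
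\begin{equation}\label{eq:theta}
R=\theta R_\tau+(1-\theta)R_{\tau+2}.
\end{equation}
We define the interpolated frontier by
\[
\Gamma_n(R)=\theta N_\tau+(1-\theta)N_{\tau+2},
\]
and write $\|a\|$ for the distance from a real number $a$ to the nearest integer. A \emph{lottery} is a random choice of an implementable SCF, made independently of types and noise. Its revenue and noise sensitivity are the averages over that choice.

\begin{theorem}\label{thm:finite}
In the binary model, let $n\ge1$, $\delta\in(0,1/2)$ and $\kappa\in[0,n)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every level $\tau>\kappa$, we have $\V_n(R_\tau)=N_\tau$. If $\kappa>0$, the only optimal rule is $\bar\ell_\tau$. If $\kappa=0$, the optimal rules are exactly $\bar\ell_\tau$ and $\underline\ell_\tau$.
\item For every $R\in(0,R_{\max}]$, the least noise sensitivity of a lottery with revenue at least $R$ is $\Gamma_n(R)$.
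\item For every $R\in(0,R_{\max}]$,
\[
\Gamma_n(R)\le \V_n(R)\le \Gamma_n(R)+\frac{2\|\theta\|}{n\sqrt\delta}+2^{2-n}.
\]
\end{enumerate}
\end{theorem}

The lower bounds do not use implementability. In particular, taking $\kappa=0$, every Boolean function $f$ and every level $\tau>0$ satisfy
\[
\E[fX]\ge\E[\bar\ell_\tau X]\quad\Longrightarrow\quad \NS[f]\ge\NS[\bar\ell_\tau].
\]

\subsection{Large Economies}

\begin{notation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\rho\in(0,1)$, put
\[
H_\rho(u)=2\Phi\Big(u\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)-1,\qquad
\N_\rho(u)=2\int_u^\infty H_\rho(v)\varphi(v)\,dv .
\]
Given $r\in(0,1/\sqrt{2\pi})$, let $s>0$ solve $\varphi(s)=r$. The letters $c$ and $C$ denote positive constants that may change between lines and depend neither on $n$ nor on the rule.
\end{notation}

If $(U,U')$ is a standard Gaussian pair with correlation $\rho$, then $H_\rho(u)=\E[\sgn(U-U')\mid U=u]$. Moreover, $\N_\rho(u)$ is the probability that $u$ separates $U$ from $U'$, by the calculation in \eqref{eq:sums} below. The function $H_\rho$ is odd, and strictly concave on $[0,\infty)$.

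\begin{theorem}\label{thm:large}
In the binary model, fix $\delta\in(0,1/2)$, $\kappa\ge0$ and $r\in(0,1/\sqrt{2\pi})$. Let $\V_n,\Gamma_n,\tau_n,\theta_n$ correspond to the target $R=\rho r\sqrt n$. Let $\V_n^{\mathrm{an}}$ be the value of \eqref{eq:program} over anonymous rules.
\begin{enumerate}[label=\textup{(\alph*)}]
\item As $n\to\infty$,
\begin{align*}
\V_n&=\N_\rho(s)+\frac{2\kappa H_\rho(s)\Phi(-s)}{s\sqrt n}+O(1/n),\\
\NS[\bar\ell_{\tau_n}]-\V_n&=\frac{4rH_\rho(s)(1-\theta_n)+o(1)}{\sqrt n}.
\end{align*}
\item $\|\theta_n\|+\|\theta_{n+1}\|\to1/2$.
\item For all large $n$,
\[
\V_n\ge\Gamma_n+\frac{c\|\theta_n\|}{n},\qquad
\V_n^{\mathrm{an}}\ge\Gamma_n+\frac{c\|\theta_n\|}{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

Thus, of any two consecutive large population sizes, at least one has $\|\theta_n\|\ge1/5$. At that size the gap in Theorem~\ref{thm:finite}(c) has order exactly $1/n$, and every feasible anonymous rule misses the optimum by at least $c/\sqrt n$.

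\begin{example}
Let $n=3$, $\kappa=0$ and $R=\rho/2$. The revenue of an anonymous rule is a multiple of $3\rho/8$, and majority is the only such rule that reaches $R$. Its noise sensitivity is $\delta+\delta(1-\delta)(1-2\delta)/2$. The rule $\one\{x_1=1\}$ raises $R$ with noise sensitivity $\delta$. So no optimal rule is anonymous, contrary to Remark~3 of \citet{PE}.
\end{example}

\subsection{Many Types and Scoring Rules}

Consider the model of Section~\ref{sec:many} with $\vartheta_1=0$, which corresponds to $b=1$. Summation by parts gives $\E\psi(x_i)=\vartheta_1=0$. Put
\[
\sigma^2=\E\big[(K\psi)(x_i)^2\big],\qquad w=K\psi/\sigma,\qquad
W(x)=\frac1{\sqrt n}\sum_{i=1}^n w(x_i).
\]
We call the environment \emph{regular} if $K^2\psi$ is strictly increasing. For this it suffices that $\psi$ is strictly increasing and that either $\psi$ is an eigenvector of $K$ or the rows of $K$ increase in first-order stochastic dominance. A \emph{scoring rule} is an SCF of the form $\one\{\sum_iu(x_i)\ge\tau\}$, where the score $u$ and the cutoff $\tau$ may depend on $n$.

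\begin{theorem}\label{thm:many}
Fix a regular environment as in Section~\ref{sec:many}, with $\vartheta_1=0$. Fix $r\in(0,1/\sqrt{2\pi})$, and let $\V_n$ be the value of \eqref{eq:program} at $R=\sigma r\sqrt n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $K\psi=\rho\psi$ for some $\rho$, then $\V_n=\N_\rho(s)+O(n^{-1/2})$. For a suitable $C$ and all large $n$, the scoring rule $\one\{W\ge s-C/\sqrt n\}$ is feasible and within $O(n^{-1/2})$ of optimal.
\item If $\psi$ is not an eigenvector of $K$, there is $c>0$ such that, for all large $n$, every feasible scoring rule $f$ has $\NS[f]\ge\V_n+c$.
\end{enumerate}
\end{theorem}

\begin{example}
Suppose a report is kept with probability $\rho\in(0,1)$ and is otherwise redrawn from $\pi$. Then (a) applies whenever $\psi$ is strictly increasing.

For an instance of (b), take equally likely valuations $0,1,2,3$, so that $\psi=(-3,-1,1,3)$. Redraw the report with probability $1/2$, move it to each adjacent type with probability $1/8$, and keep it otherwise. The assumptions of the theorem hold, and $K\psi=(-5,-2,2,5)/4$ is not proportional to $\psi$.
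\end{example}

Sections~\ref{sec:impl} and~\ref{sec:noise} develop the tools, and Section~\ref{sec:proofs} proves the theorems.

\section{Implementation under Noise}\label{sec:impl}

Invertible noise leaves the argument of \citet{Myerson} intact. Let $Q_i(j)=\E[f(y)\mid x_i=j]$ be the probability of provision when agent $i$ reports $j$.

\begin{proposition}[Revenue]\label{prop:rev}
In the model of Section~\ref{sec:many}, an SCF $f$ is implementable if and only if every $Q_i$ is nondecreasing. In that case $\Rev[f]=\E\big[f(x)\sum_i(K\psi)(x_i)\big]$.
\end{proposition}

\begin{proof}
Any vector $T_i$ of interim payments is generated by the transfer $(K^{-1}T_i)(y_i)$. Write $U_i(j)=\vartheta_jQ_i(j)-T_i(j)$. The incentive constraints between adjacent types are
\[
(\vartheta_{j+1}-\vartheta_j)Q_i(j)\le U_i(j+1)-U_i(j)\le(\vartheta_{j+1}-\vartheta_j)Q_i(j+1).
\]
They force $Q_i$ to be nondecreasing. Together with $U_i(1)\ge0$, they give $U_i(j)\ge\sum_{k<j}(\vartheta_{k+1}-\vartheta_k)Q_i(k)$.

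When $Q_i$ is nondecreasing, equality in this bound satisfies all incentive and participation constraints. The resulting expected payment is $\E[\psi(x_i)Q_i(x_i)]=\E[\psi(x_i)f(y)]$. By reversibility this equals $\E[f(x)(K\psi)(x_i)]$.
\end{proof}

In the binary model $(K\psi)(x_i)=\rho x_i+(b-1)/2$, which justifies Remark~\ref{rem:kappa}. In Theorem~\ref{thm:many}, the revenue constraint becomes $\E[fW]\ge r$.

\section{Noise in the Allocation Rule}\label{sec:noise}

\subsection{Noise in the Count}

We begin with the binary model. The law of $(X,Y)$ is unchanged when the coordinates are exchanged, and when both are negated. Let $D_{j,k}$ be the difference of independent $\mathrm{Bin}(j,\delta)$ and $\mathrm{Bin}(k,\delta)$ variables. If $x$ has $j$ high and $k$ low entries, then $X-Y$ is distributed as $2D_{j,k}$.

\begin{lemma}[Reflection]\label{lem:reflect}
If $j>k$, then $\PP(D_{j,k}=a)\ge\PP(D_{j,k}=-a)$ for all $a>0$, strictly for $a=1$. For all positive levels $u$ and $v$,
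\[
\PP(X=u,Y=v)\ge\PP(X=u,Y=-v).
\]
\end{lemma}

\begin{proof}
Let $S$ take values in $\mathbb Z$, or in $\mathbb Z+\frac12$. Suppose that $\Delta(a)=\PP(S=a)-\PP(S=-a)$ is nonnegative for $a>0$. Add to $S$ an independent copy of $D_{1,1}$, which equals each of $\pm1$ with probability $\gamma=\delta(1-\delta)<1/4$. For $a>0$, this replaces $\Delta(a)$ with
\[
\gamma\Delta(a-1)+(1-2\gamma)\Delta(a)+\gamma\Delta(a+1)\ge(1-3\gamma)\Delta(a).
\]
The inequality holds because $\Delta(a-1)\ge0$ unless $a=1/2$, in which case $\Delta(a-1)=-\Delta(a)$. So the operation preserves both weak and strict positivity.

For the first claim, apply the operation $k$ times to $S=\mathrm{Bin}(j-k,\delta)$. For the second, start from $S=u/2-\mathrm{Bin}(u,\delta)$, which satisfies $\PP(S=a)=((1-\delta)/\delta)^{2a}\,\PP(S=-a)$. After $(n-u)/2$ applications we obtain the law of $Y/2$ given $X=u$.
\end{proof}

Define the odd function
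\[
h(v)=\E\big[\sgn(X-Y)\mid X=v\big],
\]
with $\sgn0=0$, and extend it linearly between levels.

\begin{lemma}[Concavity]\label{lem:concave}
The function $h$ is concave on $[0,n]$. On positive levels, $h(v)/v$ is positive and strictly decreasing.
\end{lemma}

\begin{proof}
Take a level $0<v<n$, and let $j=(n+v)/2$, $k=(n-v)/2$ and $D=D_{j-1,k-1}$. Let $\xi,\xi'$ be $\mathrm{Bernoulli}(\delta)$ variables, independent of each other and of $D$. Then $h(v+2)$, $h(v)$ and $h(v-2)$ are the expected signs of $D+\xi+\xi'$, $D+\xi-\xi'$ and $D-\xi-\xi'$. In the second difference, the contributions from $\xi+\xi'\le1$ cancel. Therefore
\begin{align*}
h(v+2)-2h(v)+h(v-2)
&=\delta^2\,\E\big[\sgn(D+2)-2\sgn D+\sgn(D-2)\big]\\
&=-\delta^2\big(2\Delta(1)+\Delta(2)\big),
\end{align*}
where $\Delta(a)=\PP(D=a)-\PP(D=-a)$. This is negative by Lemma~\ref{lem:reflect}. So $h$ is concave on $[0,n]$, with a kink at each interior level. The remaining claims follow from $h(0)=0$ and $h(n)=1-(1-\delta)^n>0$.
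\end{proof}

For a positive level $v$, put
\[
\alpha_v=\rho p_v(v-\kappa),\qquad \beta_v=2p_vh(v).
\]
These are the increments of revenue and noise sensitivity along the threshold rules. Indeed $R_\tau=\sum_{v\ge\tau}\alpha_v$, and exchangeability gives
\begin{equation}\label{eq:sums}
N_\tau=\E\big[\sgn(X-Y)\big(\bar\ell_\tau(x)-\bar\ell_\tau(y)\big)\big]
=2\E\big[h(X)\bar\ell_\tau(x)\big]=\sum_{v\ge\tau}\beta_v .
\end{equation}
By Lemma~\ref{lem:concave}, the price of revenue in units of noise sensitivity,
\begin{equation}\label{eq:lambda}
\lambda_v=\frac{\beta_v}{\alpha_v}=\frac2\rho\cdot\frac{h(v)}{v}\cdot\frac{v}{v-\kappa},
\end{equation}
is positive and strictly decreasing over the levels $v>\kappa$.

\subsection{A Bound for All Binary Rules}

For an SCF $f$, define
\begin{gather*}
g(v)=\E[f(x)\mid X=v],\qquad z_v=|g(v)-g(-v)|\in[0,1],\\
B[f]=\PP\big(X=Y,\ f(x)\ne f(y)\big).
\end{gather*}
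The next result bounds both of the planner's criteria by linear functions of $z$.

\begin{proposition}[Linearization]\label{prop:main}
Every SCF $f$ satisfies
\[
\NS[f]\ge\sum_{v>0}\beta_vz_v+B[f],\qquad \Rev[f]\le\sum_{v>0}\alpha_vz_v .
\]
\end{proposition}

\begin{proof}
Permuting the agents preserves the law of $(x,y)$ and the value of $(X,Y)$. Given $(X,Y)$, each of $x$ and $y$ is therefore uniform on its level. Jensen's inequality on the event $X\ne Y$ gives
\[
\NS[f]\ge\E|g(X)-g(Y)|+B[f].
\]
Let $m(v)=g(v)-g(-v)$. Since $(-X,-Y)$ has the law of $(X,Y)$, the triangle inequality gives
\[
\E|g(X)-g(Y)|\ge\tfrac12\E|m(X)-m(Y)|.
\]
Now replace $m$ with $m^*(v)=\sgn(v)z_v$. We claim that the right side does not increase. Terms with $X=0$ or $Y=0$ are unchanged. For $u,v>0$, consider the events $(X,Y)=\pm(u,v)$ and $(X,Y)=\pm(u,-v)$. On them, $|m(X)-m(Y)|$ takes the values $|z_u-z_v|$ and $z_u+z_v$ in some order. With $m^*$, the smaller value falls on the first event, which is at least as likely as the second by Lemma~\ref{lem:reflect}. This proves the claim. Finally,
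\begin{align*}
\tfrac12\E|m^*(X)-m^*(Y)|
&\ge\tfrac12\E\big[\sgn(X-Y)\big(m^*(X)-m^*(Y)\big)\big]\\
&=\E[h(X)m^*(X)]=\sum_{v>0}\beta_vz_v .
\end{align*}

For revenue, pairing the levels $v$ and $-v$ yields
\begin{equation}\label{eq:revslack}
\begin{split}
\sum_{v>0}\alpha_vz_v-\Rev[f]
={}&\rho\sum_{v>0}p_v\Big[v\big(z_v-m(v)\big)+\kappa\big(g(v)+g(-v)-z_v\big)\Big]\\
&+\rho\kappa\,\E\big[f\one\{X=0\}\big].
\end{split}
\end{equation}
Every term on the right is nonnegative.
\end{proof}

\subsection{A Bound for General Types}

With more types, profiles with the same total score need not be permutations of each other, and the averaging step is lost. We construct instead a certificate of optimality in the Gaussian limit, regular enough to be used at finite $n$.

Fix $\rho\in(0,1)$ and $s>0$. Put $\mu=H_\rho(s)/s$, and define
\[
G(u)=\mu u\ \text{ for }|u|\le s,\qquad G(u)=H_\rho(u)\ \text{ for }|u|\ge s .
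\]

\begin{lemma}[Calibration]\label{lem:calib}
There is a measurable $F:\mathbb R^2\to[-1,1]$ such that $F(u,v)=-F(v,u)$, the total variation of $F(u,\cdot)$ is bounded uniformly in $u$, and
\[
\E[F(u,U')\mid U=u]=G(u)\qquad\text{for all }u.
\]
\end{lemma}

\begin{proof}
We take $F(u,v)=\sgn(u-v)\,J(\max\{|u|,|v|\})$, with $J=1$ on $[s,\infty)$. It suffices to find a Lipschitz $J$, with values in $[0,1]$, for which the last identity holds. Both sides of that identity are odd in $u$, so let $u>0$.

Let $k(u,\cdot)$ be the density of $U'$ given $U=u$. Put
\[
\Pi(u)=\int_{-u}^uk(u,v)\,dv,\qquad k^-(u,v)=k(u,v)-k(u,-v).
\]
Since $\rho>0$, we have $k^-(u,v)\ge0$ for $u,v\ge0$. Splitting the expectation at $\pm u$ gives
\begin{equation}\label{eq:div}
\E[F(u,U')\mid U=u]=J(u)\Pi(u)-\int_u^\infty J(v)k^-(u,v)\,dv .
\end{equation}
When $J\equiv1$ this equals $H_\rho(u)$, so the identity holds for $u\ge s$. On $(0,s]$ it becomes the Volterra equation
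\begin{equation}\label{eq:volterra}
J(u)=\frac{\mu u+\int_s^\infty k^-(u,v)\,dv}{\Pi(u)}
+\int_u^s\frac{k^-(u,v)}{\Pi(u)}\,J(v)\,dv .
\end{equation}
The two numerators and $\Pi$ are smooth and vanish at $u=0$, while $\Pi'(0)>0$. Hence both ratios extend smoothly to $u=0$. Picard iteration from $J=0$ then converges uniformly on $[0,s]$ to a continuously differentiable solution.

By concavity, $0\le\mu u\le H_\rho(u)$ on $[0,s]$. So if $0\le J\le1$, the right side of \eqref{eq:volterra} lies between $0$ and
\[
\frac{H_\rho(u)+\int_u^\infty k^-(u,v)\,dv}{\Pi(u)}=1,
\]
where the equality is \eqref{eq:div} with $J\equiv1$. All iterates, and thus the solution, take values in $[0,1]$. The same equality gives $J(s)=1$, so $J$ is Lipschitz on $[0,\infty)$.
\end{proof}

The following bound allows an arbitrary type space, and $\rho$ need not be the largest nontrivial eigenvalue of the noise.

\begin{proposition}[General lower bound]\label{prop:general}
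Let $(x_i,y_i)$ be i.i.d.\ exchangeable pairs in any measurable space. Suppose $w(x_i)$ has mean $0$, variance $1$ and a finite fourth moment, and that $\E[w(y_i)\mid x_i]=\rho w(x_i)$ with $\rho\in(0,1)$. Let $W(x)=n^{-1/2}\sum_iw(x_i)$ and $s>0$. Then every measurable $\{0,1\}$-valued $f$ with $\E[fW]\ge\varphi(s)$ satisfies
\[
\NS[f]\ge\N_\rho(s)-C/\sqrt n,
\]
where $C$ depends only on $\rho$, $s$ and $\E w(x_i)^4$.
\end{proposition}

\begin{proof}
We use the Berry--Esseen theorem \citep[Chapter~V]{Petrov}. For a sum of independent centered variables with total variance $1$, it bounds the Kolmogorov distance to the standard normal by an absolute constant times the sum of the third absolute moments. Its $L^1$ version gives the same bound for the error in the expectation of a $1$-Lipschitz function.

Given $x$, the variables $\xi_i=w(y_i)-\rho w(x_i)$ are independent and centered. Their average conditional variance $S=n^{-1}\sum_i\E[\xi_i^2\mid x_i]$ has mean $1-\rho^2$ and variance at most $C/n$. So the event $S\ge(1-\rho^2)/2$ fails with probability at most $C/n$. On that event, the Kolmogorov distance between the law of $W(y)$ given $x$ and the normal law with mean $\rho W(x)$ and variance $1-\rho^2$ is at most
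\[
Cn^{-3/2}\sum_i\E\big[|\xi_i|^3\mid x_i\big]+C\,|S-(1-\rho^2)|.
\]
Taking expectations,
\begin{equation}\label{eq:condclt}
\E\sup_v\left|\PP\big(W(y)\le v\mid x\big)
-\Phi\Big(\frac{v-\rho W(x)}{\sqrt{1-\rho^2}}\Big)\right|\le\frac C{\sqrt n}.
\end{equation}

The integrals of a function under two laws differ by at most its total variation times their Kolmogorov distance. Exchangeability, Lemma~\ref{lem:calib} and \eqref{eq:condclt} therefore give
\begin{align*}
\NS[f]&\ge\E\big[(f(x)-f(y))F(W(x),W(y))\big]\\
&=2\E\big[f(x)F(W(x),W(y))\big]\ \ge\ 2\E[fG(W)]-C/\sqrt n .
\end{align*}
The function $(\mu u-G(u))_+$ equals $(\mu u-H_\rho(u))\one\{u\ge s\}$ and is Lipschitz. Hence
\begin{align*}
\E[fG(W)]&\ge\mu\,\E[fW]-\E\big(\mu W-G(W)\big)_+\\
&\ge\mu\varphi(s)-\int_s^\infty\big(\mu u-H_\rho(u)\big)\varphi(u)\,du-\frac C{\sqrt n}
=\frac{\N_\rho(s)}2-\frac C{\sqrt n}.\qedhere
\end{align*}
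\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}

We establish the lower bound, then determine when it is attained, and then construct rules for intermediate targets.

\subsubsection*{Step (i)}

Let $\tau$ and $\theta$ be as in \eqref{eq:theta}. Put $z_v^*=1$ for $v>\tau$, $z_\tau^*=\theta$, and $z_v^*=0$ for $0<v<\tau$. Then $\sum_{v>0}\alpha_vz_v^*=R$ and $\sum_{v>0}\beta_vz_v^*=\Gamma_n(R)$.

Let $e_v=\beta_v-\lambda_\tau\alpha_v$. This is negative for $v>\tau$, zero for $v=\tau$, and positive for $0<v<\tau$. For $v>\kappa$ the signs come from the monotonicity of \eqref{eq:lambda}, and for $v\le\kappa$ from $\alpha_v\le0<\beta_v$. Thus $e_v(z_v-z_v^*)\ge0$ for every $v>0$, and Proposition~\ref{prop:main} gives, for every SCF $f$,
\begin{equation}\label{eq:slack}
\NS[f]-\Gamma_n(R)\ \ge\ \sum_{v>0}|e_v|\,|z_v-z_v^*|
+\lambda_\tau\Big(\sum_{v>0}\alpha_vz_v-R\Big)+B[f].
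\end{equation}
In particular,
\[
\NS[f]\ge\Gamma_n(R)+\lambda_\tau(\Rev[f]-R).
\]
This proves the lower bound in (c), and shows that $\V_n(R_\tau)=N_\tau$. The inequality is linear in the two criteria, so it also holds for lotteries. The lottery with weights $\theta$ and $1-\theta$ on $\bar\ell_\tau$ and $\bar\ell_{\tau+2}$ attains it, which proves (b).

\subsubsection*{Step (ii)}

Let $f$ be optimal at $R=R_\tau$, so that $\theta=1$. All terms on the right of \eqref{eq:slack} vanish. The first gives $z_v=z_v^*$ for $v\ne\tau$, and the second then gives $z_\tau=1$. Since $\Rev[f]\ge R$, all terms of \eqref{eq:revslack} vanish too. Hence $f=1$ on $\{X\ge\tau\}$ and $f=0$ on $\{X\le-\tau\}$. If $\kappa>0$, \eqref{eq:revslack} also forces $g(v)=0$ for $|v|<\tau$, so $f=\bar\ell_\tau$.

Suppose $\kappa=0$. On the band $|v|<\tau$, the function $g$ is even because $z_v=0$. Pairs with exactly one profile in the band contribute to $\NS[f]$ the amount
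\[
2\E\Big[\one\{|X|<\tau\}\Big((1-g(X))\one\{Y\ge\tau\}+g(X)\one\{Y\le-\tau\}\Big)\Big]
=2\PP(|X|<\tau,\,Y\ge\tau),
\]
by symmetry under negation. They contribute the same amount to $N_\tau$. Therefore
\[
\NS[f]=N_\tau+\PP\big(|X|<\tau,\ |Y|<\tau,\ f(x)\ne f(y)\big).
\]
Every pair $(x,y)$ has positive probability, so $f$ is constant on the band. Thus $f$ is $\bar\ell_\tau$ or $\underline\ell_\tau$. These two rules have the same noise sensitivity and, when $\kappa=0$, the same revenue. This proves (a).

\subsubsection*{Step (iii)}

Let $A$ be any set of $\lceil\theta2^np_\tau\rceil$ profiles at level $\tau$. It fills a fraction $\theta'$ of that level, with $0\le\theta'-\theta\le2^{-n}/p_\tau$. The rule $f=\bar\ell_{\tau+2}+\one_A$ is nondecreasing and has revenue at least $R$, so it is feasible.

Condition on $(X,Y)$. Unless $X=Y=\tau$, the probability that $f(x)\ne f(y)$ is the same as under the lottery with weights $\theta'$ and $1-\theta'$ on $\bar\ell_\tau$ and $\bar\ell_{\tau+2}$. If $X=Y=\tau$, it is at most $2\|\theta'\|$. Put $q_\tau=\PP(X=Y=\tau)$. Using $\beta_\tau\le2p_\tau$ and $q_\tau\le p_\tau$, we get
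\[
\NS[f]\le\Gamma_n(R)+(\theta'-\theta)\beta_\tau+2\|\theta'\|q_\tau
\le\Gamma_n(R)+2\|\theta\|q_\tau+2^{2-n}.
\]
It remains to bound $q_\tau$. Let $\gamma=\delta(1-\delta)\ge\delta/2$. Fourier inversion gives
\begin{align*}
\PP(Y=\tau\mid X=\tau)
&\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4\gamma\sin^2(t/2)\big)^{n/2}dt\\
&\le\frac1{2\pi}\int_{\mathbb R}e^{-2n\gamma t^2/\pi^2}dt
=\sqrt{\frac{\pi}{8n\gamma}}\le\frac1{\sqrt{n\delta}}.
\end{align*}
Also $p_\tau\le2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. So $q_\tau\le1/(n\sqrt\delta)$, which proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:large}}

We need two estimates, both proved in the appendix. In each, $\delta$ and $\kappa$ are fixed.

\begin{lemma}[Continuity correction]\label{lem:edge}
Uniformly over levels $\tau>\kappa$ for which $u=(\tau-1)/\sqrt n$ lies in a fixed bounded set,
\[
N_\tau=\N_\rho(u)+O(1/n),\qquad
\frac{R_\tau}{\rho\sqrt n}=\varphi(u)-\frac{\kappa\,\Phi(-u)}{\sqrt n}+O(1/n).
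\]
\end{lemma}

\begin{lemma}[Splitting a level]\label{lem:level}
Fix $L>0$. For all large $n$, every level $|v|\le L\sqrt n$ and every SCF $f$,
\[
\PP\big(X=Y=v,\ f(x)\ne f(y)\big)\ge c\,\|g(v)\|/n .
\]
\end{lemma}

\subsubsection*{Step (i)}

Lemma~\ref{lem:edge} and the monotonicity of $R_\tau$ show that the target is feasible for large $n$, and that $\tau_n/\sqrt n\to s$. Put $u_n=(\tau_n+1-2\theta_n)/\sqrt n$. Linear interpolation of a smooth function over an interval of length $2/\sqrt n$ has error $O(1/n)$. Hence
\[
\Gamma_n=\N_\rho(u_n)+O(1/n),\qquad
r=\varphi(u_n)-\frac{\kappa\,\Phi(-u_n)}{\sqrt n}+O(1/n).
\]
Since $\varphi'(s)=-sr\ne0$, the second equation gives
\begin{equation}\label{eq:un}
u_n=s-\frac{\kappa\,\Phi(-s)}{sr\sqrt n}+O(1/n).
\end{equation}
We have $\N_\rho'(s)=-2rH_\rho(s)$, and $\V_n=\Gamma_n+O(1/n)$ by Theorem~\ref{thm:finite}(c). This yields the first formula in (a). The second follows from $N_{\tau_n}-\Gamma_n=(1-\theta_n)\beta_{\tau_n}$, because Lemma~\ref{lem:edge} gives
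\begin{equation}\label{eq:beta}
\beta_{\tau_n}=N_{\tau_n}-N_{\tau_n+2}=\frac{4rH_\rho(s)+o(1)}{\sqrt n}.
\end{equation}

By \eqref{eq:un}, the sequence $\tau_n-2\theta_n-s\sqrt n$ converges. The integer $\tau_{n+1}-\tau_n$ is odd, so $\theta_{n+1}-\theta_n\to1/2$ modulo $1$. Since $\|a\|+\|a+1/2\|=1/2$ for all $a$, part (b) follows.

\subsubsection*{Step (ii)}

We next estimate the coefficients in \eqref{eq:slack}, writing $\tau=\tau_n$. By the central limit theorem, $h(u\sqrt n)\to H_\rho(u)$. These functions of $u\ge0$ are concave, so their slopes converge to $H_\rho'$ uniformly on $[s/2,2s]$. For $u=v/\sqrt n$ in that interval, \eqref{eq:lambda} gives
\[
\log\frac{\lambda_{v+2}}{\lambda_v}
=-\frac2{\sqrt n}\Big(\frac1u-\frac{H_\rho'(u)}{H_\rho(u)}+o(1)\Big)\le-\frac c{\sqrt n},
\]
where the inequality uses the strict concavity of $H_\rho$. Put
\[
\omega_v=\min\{|v-\tau|/\sqrt n,\,1\},\qquad a_v=\alpha_v/\alpha_\tau .
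\]
As $\lambda_v$ is monotone, we get $|\lambda_v/\lambda_\tau-1|\ge c\,\omega_v$ for all $v>\kappa$. Thus $|e_v|\ge c\,\beta_\tau\omega_v|a_v|$. This also holds for $0<v\le\kappa$, where $e_v\ge\lambda_\tau|\alpha_v|=\beta_\tau|a_v|$.

We shall also use
\begin{equation}\label{eq:nearint}
\|a_v\|\le C\,\omega_v|a_v|\qquad(v>0).
\end{equation}
If $v/\sqrt n\notin[s/2,2s]$, this holds because $\omega_v\ge c$. Inside that interval,
\[
\frac{\alpha_{v+2}}{\alpha_v}=\frac{n-v}{n+v+2}\cdot\frac{v+2-\kappa}{v-\kappa}=1+O(n^{-1/2}),
\]
so $|a_v-1|\le C\omega_v$ and $a_v\ge c$.

\subsubsection*{Step (iii)}

Let $f$ be feasible, and put $\Lambda=\NS[f]-\Gamma_n$. The quantity $\eta=\sum_{v>0}a_v(z_v-z_v^*)$ is nonnegative by Proposition~\ref{prop:main}. From \eqref{eq:slack}, \eqref{eq:beta} and Step (ii),
\begin{equation}\label{eq:budget}
\eta+\sum_{v>0}\omega_v|a_v|\,|z_v-z_v^*|\le C\sqrt n\,\Lambda,\qquad B[f]\le\Lambda .
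\end{equation}
The definition of $\eta$ can be rewritten as
\begin{equation}\label{eq:thetaid}
\theta_n=z_\tau-\eta+\sum_{v>0,\ v\ne\tau}a_v(z_v-z_v^*).
\end{equation}

Suppose first that $f$ is anonymous. Then $z_\tau$ is an integer, and $z_v-z_v^*\in\{-1,0,1\}$ for $v\ne\tau$. By \eqref{eq:nearint}--\eqref{eq:thetaid},
\[
\|\theta_n\|\le\eta+\sum_{v>0,\ v\ne\tau}\|a_v\|\,|z_v-z_v^*|\le C\sqrt n\,\Lambda .
\]
For general $f$, we use $\omega_v\ge2/\sqrt n$ for $v\ne\tau$. Then \eqref{eq:budget} and \eqref{eq:thetaid} give $|\theta_n-z_\tau|\le Cn\Lambda$. By Lemma~\ref{lem:level},
\[
\|z_\tau\|\le\|g(\tau)\|+\|g(-\tau)\|\le CnB[f]\le Cn\Lambda .
\]
Hence $\|\theta_n\|\le Cn\Lambda$, which completes (c).\qed

\subsection{Proof of Theorem~\ref{thm:many}}

\subsubsection*{Step (i)}

We first describe the Gaussian limit. Let $\mathcal E$ be the space of functions on types with mean zero under $\pi$, with inner product $\langle u,u'\rangle=\sum_j\pi_ju(j)u'(j)$. On $\mathcal E$, the operator $K$ is self-adjoint. Its eigenvalues there lie in $(0,1)$, the upper bound holding because its entries are positive.

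Define $Z_n(x)\in\mathcal E$ by $\langle Z_n(x),u\rangle=n^{-1/2}\sum_iu(x_i)$ for all $u\in\mathcal E$. The pair $(Z_n(x),Z_n(y))$ converges in law to a jointly Gaussian pair $(Z,Z')$ of standard vectors with cross-covariance $K$. For $A\subseteq\mathcal E$, put
\[
\NS(A)=\PP\big(\one_A(Z)\ne\one_A(Z')\big),\qquad M(A)=\E[Z\one_A(Z)].
\]
A half-space $A=\{z:\langle u,z\rangle\ge\tau\}$ with $|u|=1$ has $M(A)=\varphi(\tau)u$ and $\NS(A)=\N_{\langle u,Ku\rangle}(\tau)$. Both are even in $\tau$.

If $f$ is anonymous, then $\E[f(x)u(x_i)]=n^{-1/2}\langle\E[fZ_n],u\rangle$ for each $i$ and each $u\in\mathcal E$. Consequently
\begin{equation}\label{eq:Q}
Q_i=\E f+n^{-1/2}K\,\E[fZ_n],\qquad \E[fW]=\langle w,\E[fZ_n]\rangle .
\end{equation}
Call $A$ \emph{strictly feasible} if its boundary has measure zero, $\langle w,M(A)\rangle>r$, and $KM(A)$ is strictly increasing. For $f=\one_A(Z_n)$, weak convergence and bounded second moments give $\E[fZ_n]\to M(A)$ and $\NS[f]\to\NS(A)$. By \eqref{eq:Q} and Proposition~\ref{prop:rev}, this rule is feasible for large $n$. Thus
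\begin{equation}\label{eq:limsup}
\limsup_n\V_n\le\NS(A)\qquad\text{for every strictly feasible }A .
\end{equation}

\subsubsection*{Step (ii)}

Suppose $K\psi=\rho\psi$. Then $\rho\in(0,1)$ and $Kw=\rho w$, so Proposition~\ref{prop:general} gives $\V_n\ge\N_\rho(s)-O(n^{-1/2})$.

Let $f=\one\{W\ge\tau\}$, with $\tau$ near $s$. We have $fW=(W-\tau)_++\tau f$ and $\NS[f]=2\E[f(x)\PP(W(y)<\tau\mid x)]$. The Berry--Esseen bounds and \eqref{eq:condclt} then give, uniformly in such $\tau$,
\[
\E[fW]=\varphi(\tau)+O(n^{-1/2}),\qquad \NS[f]=\N_\rho(\tau)+O(n^{-1/2}).
\]
Take $\tau=s-C/\sqrt n$. Since $\varphi'(s)<0$, the revenue constraint holds if $C$ is large enough. Moreover $\E[fZ_n]\to rw$, and $Kw$ is strictly increasing by regularity. So $f$ is implementable for large $n$, by \eqref{eq:Q}. This proves (a).

\subsubsection*{Step (iii)}

Suppose that $\psi$ is not an eigenvector and that (b) fails. Along a subsequence there are then feasible scoring rules $f_n$ with $\NS[f_n]-\V_n\to0$. They are not constant, so we may write $f_n=\one\{\langle u_n,Z_n\rangle\ge\tau_n\}$ with $|u_n|=1$. The inequalities of Cauchy--Schwarz and Chebyshev give $r^2\le\operatorname{Var}f_n\le\tau_n^{-2}$. Passing to a further subsequence, let $u_n\to u$ and $\tau_n\to\tau$.

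Put $A=\{z:\langle u,z\rangle\ge\tau\}$. Along the subsequence, $\V_n\to\NS(A)$. Taking limits in \eqref{eq:Q} shows that $Ku$ is nondecreasing and that $\varphi(\tau)\langle u,w\rangle\ge r$. These facts are unchanged if $\tau$ is replaced with $|\tau|$, so assume $\tau\ge0$. We contradict \eqref{eq:limsup} by finding a strictly feasible $A'$ with $\NS(A')<\NS(A)$.

\emph{Case $u\ne w$.} We raise the cutoff and recover the lost revenue elsewhere. Let $\rho'=\langle u,Ku\rangle$ and $c_0=H_{\rho'}(\tau+1)/(\tau+1)$. For small $\ve>0$, choose $\tau'\in(\tau,\tau+1)$ with $\varphi(\tau')=\varphi(\tau)-\ve$. Moving the cutoff to $\tau'$ lowers noise sensitivity by
\[
2\int_\tau^{\tau'}H_{\rho'}(v)\varphi(v)\,dv\ge2c_0\int_\tau^{\tau'}v\varphi(v)\,dv=2c_0\ve .
\]
Since $0<\langle u,w\rangle<1$, we can fix $L>0$ so large that $\zeta=L(w-\langle u,w\rangle u)-u$ satisfies $\langle w,\zeta\rangle>2/c_0$. Note that $\langle u,\zeta\rangle=-1$.

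Let $A'$ be the union of $\{z:\langle u,z\rangle\ge\tau'\}$ and the ball centered at $\zeta$ with Gaussian measure $c_0\ve/2$. The two sets are disjoint for small $\ve$. The ball adds at most $c_0\ve$ to noise sensitivity, so $\NS(A')<\NS(A)$. As $\ve\to0$,
\[
M(A')=(\varphi(\tau)-\ve)u+\frac{c_0\ve}2\big(\zeta+o(1)\big).
\]
Hence $\langle w,M(A')\rangle>r$ for small $\ve$. Also $M(A')$ is a positive multiple of $u$ plus $(c_0L\ve/2)(w+o(1))$, so $KM(A')$ is strictly increasing. Thus $A'$ is strictly feasible.

\emph{Case $u=w$.} Here
\[
\chi(z):=\PP(Z'\in A\mid Z=z)=\Phi\Big(\frac{\langle Kw,z\rangle-\tau}{\sqrt{1-|Kw|^2}}\Big).
\]
The vectors $w$ and $Kw$ are linearly independent, because $K$ is invertible and $\psi$ is not an eigenvector. So we can choose $\zeta$ with $\langle Kw,\zeta\rangle>\tau$ and with $\langle w,\zeta\rangle$ equal to $\tau/2$ if $\tau>0$, and to $-1$ if $\tau=0$. A small ball $S$ around $\zeta$ is disjoint from $A$, and $\chi>1/2$ on $S$. For $A'=A\cup S$,
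\[
\NS(A')-\NS(A)=2\E\big[\one_S(Z)(1-2\chi(Z))\big]-2\PP(Z\in S,\,Z'\in S)<0 .
\]
If $\tau>0$, the ball strictly increases revenue. If $\tau=0$, then $\langle w,M(A)\rangle=\varphi(0)>r$, and a small ball preserves this inequality. In either case $KM(A')$ is close to $\varphi(\tau)Kw$, and so is strictly increasing. Thus $A'$ is strictly feasible, which proves (b).\qed

\section{Conclusion}

In the binary model, the optimality of threshold rules does not depend on the economy being large. Thresholds at or above the revenue-maximizing one are the vertices of the exact frontier with lotteries, at every size and noise level. With more types, under the assumptions of Theorem~\ref{thm:many}, the asymptotic optimality of scoring rules depends on whether noise shrinks all virtual values in the same proportion.

Two questions remain open. Between consecutive thresholds we determine the order of the gap between the deterministic optimum and the frontier, but not the optimal deterministic rule. When the virtual value is not an eigenvector, we show that scoring rules can be improved upon, but do not identify the optimum.

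\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:edge}}

The vectors $(x_i,y_i)$ are i.i.d.\ and bounded, with minimal lattice $(1,1)+2\mathbb Z^2$. Their law is symmetric, so their third cumulants vanish. The local Edgeworth expansion for lattice vectors \citep[Theorem~22.1]{BR}, taken with four moments, thus has no term of relative order $n^{-1/2}$. It states that, uniformly over $(v,v')\in(n,n)+2\mathbb Z^2$ and with $\zeta=(v,v')/\sqrt n$,
\[
\Big|\PP(X=v,Y=v')-\frac4n\varphi_\rho(\zeta)\Big|\le\frac{C}{n^2(1+|\zeta|)^4}.
\]
Here $\varphi_\rho$ is the density of $(U,U')$. These errors sum to $O(1/n)$, even after multiplication by $1+|\zeta|$.

Tile the plane by squares of side $2/\sqrt n$ centered at the points $\zeta$. The second derivatives of $\varphi_\rho(\zeta)$ and $\zeta_1\varphi_\rho(\zeta)$ have Gaussian decay. So the midpoint rule integrates either function over any union of these squares with total error $O(1/n)$.

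The squares with $v\ge\tau$ cover $[u,\infty)\times\mathbb R$. Those that also have $v'<\tau$ cover $[u,\infty)\times(-\infty,u]$. Up to $O(1/n)$, it follows that $N_\tau=2\PP(X\ge\tau>Y)$ equals $\N_\rho(u)$, that $\E[X\one\{X\ge\tau\}]/\sqrt n$ equals $\varphi(u)$, and that $\PP(X\ge\tau)$ equals $\Phi(-u)$.\qed

\subsection{Proof of Lemma~\ref{lem:level}}

For $x$ at level $v$, let $T(x,\cdot)$ be the law of $y$ given $x$ and $Y=v$. This is a symmetric Markov kernel on the level, and it commutes with permutations of the agents. Call two profiles adjacent if they differ by exchanging one high and one low entry. This makes the level a connected graph.

Let $x'$ arise from $x$ by exchanging entries $i$ and $j$, where $x_i\ne x_j$. Draw $y$ from $T(x,\cdot)$, and obtain $y'$ by the same exchange. Then $y'$ has law $T(x',\cdot)$. The profiles $y$ and $y'$ coincide with probability $\eta=\PP(y_i=y_j\mid x,\,Y=v)$, and are adjacent otherwise. By symmetry, $\eta$ does not depend on $x$, $i$ or $j$.

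So $T$ contracts Lipschitz constants on the graph by the factor $1-\eta$. Its eigenvalues on functions of mean zero are therefore at most $1-\eta$, and
\[
\PP\big(f(x)\ne f(y)\mid X=Y=v\big)\ge2\eta\,g(v)(1-g(v))\ge\eta\,\|g(v)\| .
\]
Let $Y'=Y-y_i-y_j$. Considering only the outcome $y_i=y_j=1$ gives
\[
\eta\,\PP(X=Y=v)\ge p_v\,\delta(1-\delta)\,\PP(Y'=v-2\mid x).
\]
Given $x$, the variable $Y'$ is a sum of independent signs, with mean $\rho v$ and variance $(n-2)(1-\rho^2)$. The point $v-2$ has the right parity and lies within a bounded number of standard deviations of that mean. By the local limit theorem for Bernoulli sums \citep[Chapter~VII]{Petrov}, both $p_v$ and $\PP(Y'=v-2\mid x)$ are at least $c/\sqrt n$.\qed

\end{document}
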